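# Identity-aware GNNs Identify Almost Every Graph in a 1-WL Class at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity-aware Graph Neural Networks (ID-GNNs) are known to separate some graphs that the 1-Weisfeiler-Lehman (1-WL) test confuses. Here we show that they identify almost every graph in a 1-WL class, and we find the required depth up to an additive constant. Fix the degree matrix of the class, assume that it is irreducible with minimum degree at least 3, and let $\rho$ be its non-backtracking growth rate. For almost every $n$-node graph in the class, $\log_\rho(n\log n)+C$ layers give all nodes different embeddings, make every edge decodable from the embeddings of its endpoints, and distinguish the graph from *every* non-isomorphic graph. With $\log_\rho(n\log n)-C$ layers, no ID-GNN separates all nodes or identifies the graph. For $d$-regular graphs $\rho=d-1$, and the optimal depth is the diameter plus $O(1)$.

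## 1 Introduction

Message passing GNNs cannot separate graphs that the 1-WL test fails to separate (Xu et al. 2019). You et al. (2021) proposed ID-GNNs, which treat the node being embedded differently from all others. Their Proposition 1 shows by an example that this strictly increases expressive power. Their Proposition 2 shows that $K$ layers count the closed walks of each length up to $K$ at a node. They also observe experimentally that these counts separate samples of 100 random regular graphs.

These results do not say how much of a 1-WL class an ID-GNN resolves, or at what depth. Separating two random graphs is much easier than *identifying* a graph, which means separating it from every competitor, including those that differ from it in two edges. Identification is particularly delicate for ID-GNNs. Their node embeddings are computed independently and never exchanged, so nothing in the output records directly which embeddings belong to adjacent nodes.

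**Present work.** We show that adjacency can nevertheless be recovered. The embedding of a node records where the node reappears in its own unfolding tree. Adjacent nodes reappear side by side, so their records agree up to small displacements. We prove that in a random graph such an agreement never occurs by accident once each record has a large enough multiple of $\log n$ entries.

Our contributions are:

**(1)** We prove that ID-GNNs identify almost every graph in each 1-WL class with a fixed irreducible degree matrix of minimum degree at least 3, using an explicit edge decoder.

**(2)** We prove a lower bound on depth that matches up to an additive constant and holds for all parameters.

**(3)** We show that at this depth closed-walk counts leave almost every node of a random regular graph ambiguous, so the gain comes from a different mechanism.

## 2 Related Work

**Worst-case power of node marking.** Node-based subgraph GNNs, including ID-GNNs, are bounded by 3-WL (Frasca et al. 2022). Their variants have been ordered by strength (Zhang et al. 2023), and their counting abilities have been studied in detail (Huang et al. 2023; Zhang et al. 2024). These results do not give the depth needed on typical graphs.

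**GNNs on random regular graphs.** Li et al. (2020), Zhang and Li (2021) and Feng et al. (2022) build on Bollobás (1982). They show that related architectures separate two *independent* random $d$-regular graphs at radius $(1/2+\epsilon)\log_{d-1}n$. This is a weaker task than identification. For sufficiently large $d\le n/2$, Isaev et al. (2026) show that color refinement makes any non-trivial coloring discrete within $2\,\mathrm{diam}+3$ rounds. An ID-GNN root would need about $\mathrm{diam}$ further rounds to collect these colors. For every fixed $d\ge3$, we identify the graph with $\mathrm{diam}+O(1)$ layers in total.

**Shotgun assembly.** The closest result is due to Mossel and Sun (2015), with a later version by Huang, Mossel, Sun, Zhang and Zhou. The radius needed to reconstruct a random $d$-regular graph from the full isomorphism types of its rooted balls is $\frac12\log_{d-1}(n\log n)+O(1)$.

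In a regular graph, the ball of radius $\lceil K/2\rceil$ determines the $K$-layer ID-GNN embedding. Their lower bound therefore gives the regular case of our graph-level lower bound. Their upper bound does not give ours, because it uses overlaps of whole balls, whereas an ID-GNN can recognize only the root. We reach their threshold, up to the additive constant, from this weaker information, and we also treat irregular classes. The use of an undetectable local switch for the lower bound comes from that literature (Mossel and Ross 2019).

## 3 Preliminaries

Graphs are simple and have constant node features. To embed a node $v$, a $K$-layer ID-GNN runs the following on the $K$-hop ego network of $v$:

$$\mathbf h_u^{(k)}=\mathrm{Agg}^{(k)}\Big(\{\!\{\mathrm{Msg}^{(k)}_{\mathbb 1[s=v]}(\mathbf h_s^{(k-1)}):s\in\mathcal N(u)\}\!\},\ \mathbf h_u^{(k-1)}\Big).$$

It outputs $\mathbf h_v=\mathbf h_v^{(K)}$. We call it *injective* if in each layer Agg is injective and $\mathrm{Msg}_0,\mathrm{Msg}_1$ are injective with disjoint ranges. GIN layers can be chosen this way on graphs of bounded size (Xu et al. 2019). The network *identifies* $G$ if every graph with the same multiset of node embeddings is isomorphic to $G$.

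Fix an irreducible $r\times r$ matrix $D=(d_{ij})$ of non-negative integers with row sums between $3$ and $\Delta$. Let $\mathcal G(D,n)$ be the set of graphs on an $n$-element set $V_1\sqcup\dots\sqcup V_r$ in which each node of $V_i$ has $d_{ij}$ neighbors in $V_j$. The proportions $|V_i|/n$ are forced by $|V_i|d_{ij}=|V_j|d_{ji}$. The partition is not given to the network.

The 1-WL test separates no two members of $\mathcal G(D,n)$. If $D$ is the matrix of a stable 1-WL coloring, this set is a whole 1-WL class up to relabeling.

We draw $G$ uniformly from $\mathcal G(D,n)$. "With high probability" (whp) refers to $n\to\infty$ through the values for which the set is non-empty.

A *type* is a pair $\tau=(i,j)$ with $d_{ij}>0$, and its reverse is $\bar\tau=(j,i)$. Define a matrix on types by

$$M_{(i,j),(j,l)}=d_{jl}-\mathbb 1[l=i],$$

with all other entries zero. Let $\rho\ge2$ be its spectral radius, and put

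$$L=\log_\rho n,\qquad K^*=\log_\rho(n\log n).$$

## 4 Identity-aware GNNs at Optimal Depth

### 4.1 Decoding Edges from Embeddings

**Marked trees.** Let $T_K(v)$ be the rooted tree of non-backtracking walks of length at most $K$ from $v$, ordered by extension. A walk is *marked* if it ends at $v$. The next lemma is the marked form of a standard fact about universal covers (Krebs and Verbitsky 2015, Lemma 2.6). Appendix A gives a proof.

**Lemma 1.** *For every $K$-layer ID-GNN, $\mathbf h_v$ is a function of the isomorphism type of the marked tree $T_K(v)$. For an injective ID-GNN, $\mathbf h_v$ also determines this type.*

**The decoder.** We say that $u$ *accepts* $x$ if the following holds for some child $c$ of the root of $T_K(u)$. There is a tree isomorphism from $T_{K-2}(x)$ onto the ball of radius $K-2$ around $c$ that sends the root to $c$ and every marked node to a neighbor of a marked node.

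Acceptance depends only on $T_K(u)$ and $T_K(x)$. It can be tested in time polynomial in their size by bottom-up bipartite matching.

### 4.2 Expressive Power: Theoretical Results

**ID-GNNs identify almost every graph.** Our main result gives node, edge and graph level guarantees at the same depth.

**Proposition 1.** *There is a constant $C=C(D)$ such that whp the following hold for every injective ID-GNN with $K\ge K^*+C$ layers.*

1. *The nodes of $G$ have pairwise different embeddings.*
2. *Nodes $u,x$ of $G$ are adjacent if and only if $u$ accepts $x$.*
3. *The network identifies $G$.*

The proof rests on a rigidity statement that tolerates displaced marks.

**Proposition 2.** *There is an integer $K_+=K^*+O(1)$ such that whp the following holds for all nodes $x,y$ of $G$. If an isomorphism $\varphi:T_{K_+}(x)\to T_{K_+}(y)$ of unmarked rooted trees sends every marked walk to a walk ending within distance $2$ of $y$, then $x=y$.*

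To prove it, we select disjoint subtrees near $x$ and $y$ with $\Theta(\log n)$ leaves and label each leaf by a return time. The isomorphism would force the labels near $y$ to be at most those near $x$ plus a constant. A large block of bounded size is likely to contain two sibling labels that a given block on the other side cannot match. This outweighs the number of possible alignments. Appendix B gives the full proof.

*Proof of Proposition 1.* Take $K\ge K_++2$. Part 1 follows from Lemma 1 and Proposition 2.

In any graph, the ball of radius $K-2$ around a child $c=(u,y)$ is a copy of the unmarked tree $T_{K-2}(y)$, with the endpoints of walks preserved. Every node of this ball that ends at $y$ has a neighbor in $T_K(u)$ that ends at $u$. So in any graph, $u$ accepts all its neighbors.

Conversely, suppose that $u$ accepts $x$ in $G$ through $c=(u,y)$. Marked walks from $x$ are sent to walks from $y$ that end at neighbors of $u$, hence within distance 2 of $y$. Proposition 2 gives $x=y$. This proves part 2.

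If $H$ has the same multiset of embeddings as $G$, take a bijection $V(H)\to V(G)$ that preserves embeddings. It sends edges of $H$ to accepted pairs, which are edges of $G$. It also preserves degrees, so it is an isomorphism. ∎

**The depth is optimal.** Removing a constant number of layers destroys the guarantee, whatever the parameters and the readout.

**Proposition 3.** *There is a constant $C=C(D)$ such that whp there are nodes $u_1\ne u_2$ and a graph $G'\in\mathcal G(D,n)$ with $G'\not\cong G$ having the following property. Every ID-GNN with $K\le K^*-C$ layers gives $u_1$ and $u_2$ the same embedding in $G$, and gives each node the same embedding in $G'$ as in $G$.*

The proof finds two edges whose endpoints can be exchanged without creating or destroying a short closed non-backtracking walk. Proposition 2 is then used to show that the exchange changes the isomorphism type. Appendix C gives the details.

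### 4.3 Expressive Power: Case Studies

**Regular graphs.** For $D=(d)$ with $d\ge3$, the optimal depth is $\log_{d-1}(n\log n)+O(1)$. Whp this is within $O(1)$ of the diameter (Bollobás and Fernandez de la Vega 1982).

**Biregular graphs and lifts.** For bipartite graphs with degrees $a,b\ge3$, we have $\rho=\sqrt{(a-1)(b-1)}$. If $D$ is the adjacency matrix of a connected graph of minimum degree at least 3, then $G$ is a random lift of that graph and $M$ is the non-backtracking matrix of the base.

**Nodes of degree two.** Part 1 of Proposition 1 needs a degree assumption. In a random $(3,2)$-biregular graph, two nodes of degree two have the same neighbors with probability bounded away from zero.

### 4.4 Closed-Walk Features at the Same Depth

The closed-walk counts of You et al., which are also the input features of their ID-GNN-Fast, do not explain Proposition 1.

**Proposition 4.** *Let $D=(d)$ and $K\le K^*+O(1)$. Whp, after discarding $o(n)$ nodes, the vectors of closed-walk counts of lengths $1,\dots,K$ take only $n^{o(1)}$ values.*

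*Proof.* In a regular graph these vectors are determined by the numbers $\nu_k(v)$ of non-backtracking walks of length $k\le K$ from $v$ to itself. In the pairing model of Appendix A, each of the $O(\rho^k)$ walks from $v$ revisits a node with probability $O(k^2/n)$. Hence $\mathbb E\,\nu_k(v)=O(k^2\rho^k/n)$.

By Markov's inequality, whp all but $o(n)$ nodes have $\nu_k=0$ for $1\le k\le L-3\log_\rho L$ and $\nu_k\le L^4$ for $k\le K$. This leaves $(L^4+1)^{O(\log L)}=n^{o(1)}$ vectors. ∎

## 5 Conclusion

Marking the root lets message passing identify almost every graph in the 1-WL classes considered here. The necessary and sufficient depth is $\log_\rho(n\log n)+O(1)$. The additive constant from our proof is large and depends on $D$. Its true value remains open, as do the cases of growing degrees and of minimum degree below 3.

## Appendix A: Tools

Implied constants depend only on $D$, and $n$ is sufficiently large.

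**Proof of Lemma 1.** Let $t_k(u)$ be the depth-$k$ tree of non-backtracking walks from $u$ in the ego network, with the walks ending at $v$ marked. Then $t_K(v)=T_K(v)$. By induction on $k$, it suffices to show that $t_k(u)$ carries the same information as the pair

$$\big(t_{k-1}(u),\ \{\!\{t_{k-1}(w):w\in\mathcal N(u)\}\!\}\big).$$

The induction then shows that $t_k(u)$ determines $(\mathbb 1[u=v],\mathbf h_u^{(k)})$, and conversely in the injective case.

The trees in the pair are balls in $t_k(u)$, which gives one direction. For the other, let $B_j(u,w)$ be $t_j(w)$ without its branch through $u$. It is obtained from $t_j(w)$ by deleting one branch isomorphic to $B_{j-1}(w,u)$. By induction on $j$, the trees $t_{k-1}(u)$ and $t_{k-1}(w)$ determine $B_j(u,w)$ and $B_j(w,u)$ for $j\le k-1$. The branches of $t_k(u)$ are the trees $B_{k-1}(u,w)$. ∎

**Growth rates.** The non-backtracking matrix of a connected graph of minimum degree at least 3 is irreducible (Kotani and Sunada 2000). The matrix $M$ is a quotient of this matrix for any component of $G$, so it is irreducible too. Perron–Frobenius theory gives two facts.

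- Every row sum and every non-zero entry of $M^t$ is $\Theta(\rho^t)$.
- There is $p=p(D)$ such that each entry of $M^t$ is non-zero for some $t$ among any $p$ consecutive non-negative integers.

**Pairing model.** Give each node of $V_i$ exactly $d_{ij}$ half-edges of type $(i,j)$, and match half-edges of reverse types uniformly at random. Conditioned on being simple, the result is uniform on $\mathcal G(D,n)$.

The model is a union of boundedly many independent regular and biregular pairings of fixed degrees. It is therefore simple with probability bounded away from zero (Bollobás 1980; Janson 2014), and whp statements transfer to $G$. While $o(n)$ pairs have been revealed, the partner of an open half-edge is uniform among $\Theta(n)$ candidates.

We use Chernoff's bounds in the following form. A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

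The next lemma is standard.

**Lemma 2.** *Fix $\epsilon>0$. Whp, (a) every ball of radius at most $10\log_\rho\log n$ induces at most one cycle, and (b) every set of $s\le n^{2/3}$ nodes spans at most $(1+\epsilon)s$ edges.*

*Proof.* (a) Exploring a ball reveals $(\log n)^{O(1)}$ pairs. Two of them hit previously seen nodes with probability $(\log n)^{O(1)}/n^2$. Sum over the centers.

(b) Put $q=\lfloor(1+\epsilon)s\rfloor+1$. The expected number of violating sets of size $s$ is at most

$$(en/s)^s\,2^{\Delta s}\,O(s/n)^q\le O(n^{-\epsilon/3})^s.$$

Sum over $s\ge1$. ∎

**Ports and excursions.** Suppose that a subgraph $F$ with node set $Z$ has been revealed. Its *ports* are the open half-edges at nodes of $Z$. An *excursion* is a non-backtracking walk that starts through a port, has all inner nodes outside $Z$, and ends through a port, possibly the same one.

**(E)** Given $F$, the law of the pairing is invariant under every type-preserving permutation $\pi$ of the ports. It turns an excursion from $z$ to $z'$ into one of the same length from $\pi z$ to $\pi z'$.

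**Growing trees.** We grow trees from chosen ports, one generation at a time. Generation 0 of the tree of $z$ is $z$ itself. To grow it to depth $t$, reveal the partners of its open half-edges in generations below $t$.

If a partner lies at an unseen node, that node joins the tree and its other half-edges enter the next generation. Nodes of $Z$ count as seen. Otherwise the pair is a *collision*, which *spoils* the at most two trees owning its half-edges. We use three facts.

**(T1)** An unspoiled depth-$t$ tree of a type-$\sigma$ port has $(M^t)_{\sigma\tau}$ open half-edges of type $\tau$ in generation $t$.

**(T2)** Suppose that $|Z|=O(\rho^R)$, all depths are at most $t$, and $\rho^{R+t}=o(n)$. Then the number of collisions is dominated by a binomial variable of mean $O(\rho^{2R+2t}/n)$. Indeed, there are $O(\rho^{R+t})$ reveals, and each collides with conditional probability $O(\rho^{R+t}/n)$.

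**(T3)** If all ports are grown to depth $\lceil k/2\rceil$, every port that starts an excursion of length at most $k$ has a spoiled tree. If only $z$ is grown, the same holds for excursions from $z$ back to $z$. In both cases every edge of the excursion has been revealed, and a non-backtracking walk on revealed edges can only descend in an unspoiled tree.

## Appendix B: Proof of Proposition 2

We begin with a statement about independently labeled trees.

**Lemma 3.** *For all $\Delta$ and $A\ge1$ there are $\delta,\gamma>0$ and $j_0$ with the following property. Let $P,P'$ be rooted trees with $N$ leaves each, all at a common depth of at least $j_0$, in which every internal node has between $2$ and $\Delta$ children. Give the leaves of $P$ labels $U_z$ and those of $P'$ labels $U'_z$, all independent and uniform on $[0,1]$. The probability that some rooted isomorphism $\psi:P\to P'$ satisfies*

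$$U'_{\psi z}\le A\max(U_z,\delta)\quad\text{for all leaves }z\tag{1}$$

*is at most $e^{-\gamma N}$.*

*Proof.* A *block* consists of a node at height $j_0$ above the leaves and all its descendants. Fix isomorphic blocks $B\subseteq P$ and $B'\subseteq P'$. Each has $m\ge2^{j_0-1}$ parents of leaves.

Choose two children of each such parent in $B$. Among these $m$ pairs, let $(z_1,z_2)$ minimize $U_{z_1}U_{z_2}$. A product of two independent uniform variables is at most $t\le1$ with probability $t(1+\log(1/t))$. So the minimum exceeds $t=1/(m\sqrt{\log m})$ with probability at most $e^{-\sqrt{\log m}}$. Also, some label in $B$ is below $\delta$ with probability at most $\Delta^{j_0}\delta$.

Condition on labels of $B$ for which neither event occurs. An isomorphism $B\to B'$ satisfying (1) requires an ordered pair of sibling leaves in $B'$ with labels at most $AU_{z_1}$ and $AU_{z_2}$. There are at most $\Delta^2m$ such pairs, and each qualifies with probability at most $A^2t$. Thus $B$ can be matched to $B'$ with probability at most

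$$e^{-\sqrt{\log m}}+\frac{\Delta^2A^2}{\sqrt{\log m}}+\Delta^{j_0}\delta .$$

Choose $j_0$, and then $\delta$, to make this at most $1/(e\,\Delta!)$.

Let $P$ have $q\ge N\Delta^{-j_0}$ blocks. Fewer than $q$ nodes lie above the blocks, so isomorphisms $P\to P'$ induce at most $(\Delta!)^q$ bijections between blocks. For each bijection, the $q$ matching events are independent. The total probability is at most $e^{-q}$, and we take $\gamma=\Delta^{-j_0}$. ∎

**Probes.** Let $W$ and $b$ be positive integer constants, to be chosen in that order. Implied constants in Lemmas 4 and 5 do not depend on them. Put

$$R=\lceil\log_\rho\log n\rceil+b,\qquad k_0=\lfloor L\rfloor-R,\qquad K_+=k_0+2R+8 .$$

A *probe* is a pair of half-edges $e,e'$ at distinct nodes $a,a'$. Reveal all half-edges at nodes of distance less than $R$ from $\{a,a'\}$, and call the resulting graph $F$. All its ports are at distance exactly $R$ from $\{a,a'\}$.

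The probe is *clean* if the edges containing $e$ and $e'$ are bridges of $F$, and the sides of these bridges containing $a$ and $a'$, respectively, are disjoint trees. Adding the ports as leaves gives trees $P,P'$ rooted at $a,a'$, with all leaves at depth $R+1$. The number of leaves of a given type in either tree is an entry of $M^{R+1}$, so it is $0$ or $\Theta(\rho^R)$.

For a leaf $z$ of $P$, let $X_z$ be the least length of an excursion from $z$ to a leaf of $P$. For a leaf $z$ of $P'$, let $Y_z$ be the least length of any excursion from $z$. Either may be infinite. Define the labels

$$\xi_z=\min\{1,\max\{\rho^{-W},\rho^{X_z-k_0}\}\},\qquad \eta_z=\min\{1,\max\{\rho^{-W},\rho^{Y_z-k_0}\}\}.$$

They take values in $\{\rho^{-j}:0\le j\le W\}$. A clean probe is *bad* if some rooted isomorphism $\psi:P\to P'$ satisfies $\eta_{\psi z}\le\rho^{10}\xi_z$ for all leaves $z$.

**Lemma 4.** *There is $A_0=A_0(D)\ge1$ such that the following holds for every $W$ and all sufficiently large $b$. Given $F$ for a clean probe, with probability at least $1-n^{-3}$, for all $0\le j\le W$ and all types $\tau$:*

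- *at most a fraction $A_0\rho^{-j}$ of the type-$\tau$ leaves of $P'$ have $\eta_z\le\rho^{-j}$;*
- *at least a fraction $\rho^{-j}/A_0$ of the type-$\tau$ leaves of $P$ have $\xi_z\le\rho^{-j}$.*

*Proof.* The case $j=0$ is trivial, as are types with no leaves. For $j\ge1$ put $k=k_0-j$. The two label conditions become $Y_z\le k$ and $X_z\le k$, and $\rho^{R+k}/n=\Theta(\rho^{-j})$.

*Upper bound.* Grow all ports to depth $\lceil k/2\rceil$. By (T2), there are $O(\rho^{R-j})$ collisions, except with probability $\exp(-\Omega(\rho^{R-j}))$. By (T3), only $O(\rho^{R-j})$ leaves then have $Y_z\le k$.

*Lower bound.* Let $P$ have $N_\tau>0$ leaves of type $\tau$, and put $s=\lfloor N_\tau/8\rfloor$. Take disjoint sets $S_1,S_2$ of $4s$ such leaves. For a constant $g\ge1$, choose integers

$$t_1,t_2\in(k/2-g-p,\ k/2-g]\quad\text{with}\quad (M^{t_1})_{\tau\tau}>0,\quad (M^{t_2})_{\tau\bar\tau}>0 .$$

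Grow the ports in $S_i$ to depth $t_i$. The mean in (T2) is $O(\rho^{R-2g})$, and we fix $g=g(D)$ to make it at most $s/2$. Except with probability $e^{-s/6}$, there are at most $s$ collisions. We can then keep $2s$ unspoiled trees in each family.

Call the last-generation half-edges of type $\tau$ in the first family, and of type $\bar\tau$ in the second, *tips*. By (T1), each kept tree has at least $4m$ open tips, for some integer $m=\Theta(\rho^{k/2})$.

Run $s$ rounds. In each round, take an unused tree of the first family with at least $3m$ open tips, and reveal the partners of $m$ of its tips in turn. Such a tree exists because more than $s$ trees are unused and fewer than $sm$ partners have been consumed.

At least $7sm$ tips of the second family remain open throughout. So, whatever the past, a round hits one of them with probability at least

$$1-\exp(-\Omega(sm^2/n))=\Omega(\rho^{-j}).$$

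A hit gives an excursion of length $t_1+t_2+1\le k$ from the current leaf to a leaf of $P$. Hence $\Omega(\rho^{R-j})$ leaves of type $\tau$ have $X_z\le k$, except with probability $\exp(-\Omega(\rho^{R-j}))$.

Since $\rho^{R-j}\ge\rho^{b-W}\log n$, the failure probabilities over all $j$ and $\tau$ sum to at most $n^{-3}$ for large $b$. ∎

**Lemma 5.** *For suitable $W$ and $b$, whp no probe is bad.*

*Proof.* Apply Lemma 3 with $A=\rho^{11}A_0^2$, and choose $W$ with $\rho^{-W}\le\delta$. Fix a probe and condition on an $F$ that makes it clean. We may assume $P\cong P'$, with $N=\Theta(\rho^R)$ leaves each.

Group the leaves by tree and type. Condition further on the multiset of labels in each group, and assume that these multisets satisfy Lemma 4. By (E), the labels are arranged uniformly within groups, independently across groups.

Compare this with the model in which each leaf draws its label independently from the multiset of its group. If a multiset of size at most $N$ has at most $W+1$ values, independent sampling reproduces it with probability at least $(N+1)^{-(W+1)}$ (Cover and Thomas 2006, Theorem 11.1.4). Given that it does, the arrangement is uniform. There are at most $2r^2$ groups. So the probability of being bad is at most $(N+1)^{2r^2(W+1)}$ times its value in the independent model.

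Generate the independent labels as quantiles of uniform variables $U_z$ and $U'_z$. The first bound in Lemma 4 gives $U'_z\le A_0\eta_z$.

By the second bound, $A_0U_z\le\rho^{-j}$ implies $\xi_z\le\rho^{-j}$. Taking the largest such $j\le W$ gives

$$\xi_z\le\max(\rho A_0U_z,\ \rho^{-W}).$$

This also holds if there is no such $j$, since $\xi_z\le1$.

Thus $\eta_{\psi z}\le\rho^{10}\xi_z$ for all $z$ implies (1). By Lemmas 3 and 4, the probe is bad with probability at most

$$n^{-3}+(N+1)^{2r^2(W+1)}e^{-\gamma N}.$$

Since $N=\Theta(\rho^b\log n)$, this is at most $2n^{-3}$ for large $b$. There are $O(n^2)$ probes. ∎

The remaining argument is deterministic. It covers nodes $x,y$ that are close to each other or to a short cycle.

**Lemma 6.** *Let $G$ be simple and satisfy Lemma 2(a). Let $x\ne y$, and let $\varphi:T_{K_+}(x)\to T_{K_+}(y)$ be an isomorphism of unmarked rooted trees. There is a walk $\alpha\in T_{K_+}(x)$ of length $4$ such that the half-edges through which $\alpha$ and $\varphi(\alpha)$ arrive form a clean probe.*

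*Proof.* Let $Q$ be induced by the nodes within distance $R+4$ of $\{x,y\}$. Each component of $Q$ lies in a ball of radius $3R+13$, so it has at most one cycle. Repeatedly delete leaves other than $x,y$ to obtain $Q_0$. Then $Q$ is $Q_0$ with rooted trees attached. A non-backtracking walk in $Q$ that leaves $Q_0$ keeps descending in one of these trees.

In each component of $Q_0$ we have $\sum(\deg-2)\le0$, and only $x,y$ can have degree below 2. Hence at most two nodes have $Q_0$-degree at least 3, and $x,y$ cannot both have such a degree. The claim is symmetric in $x$ and $y$, so assume that $x$ has an edge outside $Q_0$. Call this one-step walk $\alpha_1$.

Write $\varphi(\alpha_1)=(y,w)$. Some extension $\beta_3$ of this walk to length 3 leaves $Q_0$. Otherwise $w$ and two of its neighbors would all have $Q_0$-degree at least 3.

The walk $\alpha_3=\varphi^{-1}(\beta_3)$ extends $\alpha_1$, so it ends at depth 3 in a tree attached at $x$. A walk of length 3 from $Q_0$ to that node must start at $x$. Therefore $\alpha_3$ and $\beta_3$ end at different nodes, both outside $Q_0$.

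If one endpoint is an ancestor of the other, extend its walk to a child that does not lead to the other. This is possible because it has at least two children. Otherwise extend either walk arbitrarily. Extend the second walk as dictated by $\varphi$.

The new endpoints $a,a'$ have disjoint sets of descendants. The graph $F$ of the resulting probe is contained in $Q$, so the probe is clean. ∎

**Completing the proof.** Assume the conclusions of Lemmas 2 and 5. Suppose that $x\ne y$ and that $\varphi$ is as in Proposition 2. Take $\alpha$ from Lemma 6. The extensions of $\alpha$ and $\varphi(\alpha)$ by at most $R+1$ steps form the trees $P$ and $P'$, so $\varphi$ induces an isomorphism $\psi:P\to P'$.

Let $z$ be a leaf of $P$. If $X_z\ge k_0$, then $\xi_z=1\ge\eta_{\psi z}$.

Otherwise, follow $\alpha$, descend to $z$, take a shortest excursion to a leaf of $P$, ascend to $a$, and follow $\alpha$ backwards. This is a marked non-backtracking walk $\omega$ of length $X_z+2R+8\le K_+$.

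After $R+4$ steps, $\varphi(\omega)$ passes through the port $\psi z$. It ends within distance 2 of $y$, hence within distance 6 of $a'$. It must therefore complete an excursion, of length at least $Y_{\psi z}$, and then take at least $R-6$ further steps. Comparing lengths,

$$(R+4)+Y_{\psi z}+(R-6)\le X_z+2R+8 .$$

Thus $Y_{\psi z}\le X_z+10$, and so $\eta_{\psi z}\le\rho^{10}\xi_z$. The probe is bad, contradicting Lemma 5. ∎

## Appendix C: Proof of Proposition 3

The symbols $R,k,m,N,g$ are chosen afresh here, while $K_+$ keeps its meaning.

**Gadgets.** Put $m=\lfloor n^{1/10}\rfloor$. Choose $2m$ half-edges of one type at distinct nodes and reveal their partners. Call the resulting edges *central*, and group them into $m$ pairs. Reveal all half-edges at nodes of distance less than $R$ from their endpoints. A *gadget* is a pair of central edges together with the trees revealed around them.

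In the absence of collisions, all gadgets have the same number $N=\Theta(\rho^R)$ of ports. Choose $R$ maximal subject to $N\le\frac1{20}\log_2n$, so that $R=\log_\rho\log n+O(1)$.

Only $O(m\log n)$ pairs are revealed, so whp there is no collision. Condition on this. The revealed graph $F$ is then a forest with one component per central edge. Each gadget has $N_\tau$ ports of type $\tau$, where $N_\tau$ is $0$ or $\Theta(N)$.

For an integer constant $g$, put

$$k=\lfloor L\rfloor-R-g,\qquad K_-=k+2R=K^*-O(1).$$

Two distinct ports *conflict* if an excursion of length at most $k$ joins them. A port is *unsafe* if it starts an excursion of length at most $0.6L$, or one of length at most $k$ back to itself. A gadget is *quiet* if none of its ports is unsafe and no two of them conflict.

**Lemma 7.** *For a suitable $g=g(D)$, whp some gadget is quiet.*

*Proof.* Grow a single port $z$ to depth $k$. This reveals every excursion from $z$ of length at most $k$. There are $O(\rho^k)=o(n)$ reveals, and each hits a port with conditional probability $O(mN/n)$.

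By Chernoff's bound and a union bound, whp every port has $O(\rho^{-g}m)$ conflicts. Choose $g$ so that any $N$ ports together conflict with at most $mN_\tau/8$ ports, for every $\tau$ with $N_\tau>0$.

Growing $z$ to depth $\lceil k/2\rceil$ produces a collision with probability

$$O\big(\rho^{k/2}(\rho^{k/2}+mN)/n\big)=o(1).$$

By (T3), this bounds the probability of an excursion of length at most $k$ back to $z$. Growing $z$ to depth $\lfloor0.6L\rfloor$ hits another port with probability $O(n^{0.6}mN/n)=o(1)$. By Markov's inequality, whp at most one eighth of the ports of each type are unsafe.

Fix a pairing with both properties, and apply a uniformly random type-preserving permutation of the ports. By (E), this extra step leaves the overall law unchanged. View it as assigning the old ports, with their conflicts and safety status, to the positions in $F$.

Fill the positions of the first $\lfloor m/4\rfloor$ gadgets one at a time. Among the $mN_\tau$ old ports of the required type:

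- at most one quarter have been used;
- at most one eighth are unsafe;
- at most one eighth conflict with a port already placed in the current gadget.

So each gadget is quiet with conditional probability at least $2^{-N}\ge n^{-1/20}$. The probability that none is quiet is at most $(1-n^{-1/20})^{\lfloor m/4\rfloor}=o(1)$. ∎

**The switch preserves all embeddings.** Let $G$ be simple and have a quiet gadget. Write its central edges as $u_1v_1$ and $u_2v_2$, oriented to have the same type, and put $\Omega=\{u_1,v_1,u_2,v_2\}$. Delete these edges to obtain $G_0$. Add $u_1v_2$ and $u_2v_1$ to obtain $G'\in\mathcal G(D,n)$. We claim:

$(*)$ $G_0$ has no non-backtracking walk from $\Omega$ to $\Omega$ of length between $1$ and $K_-$.

Such a walk begins by descending $R$ steps to a port of the gadget and starting an excursion. Its reverse does the same. If the walk has only one excursion, quietness makes its length exceed $2R+k=K_-$. Otherwise its first and last excursions are each longer than $0.6L$, and $1.2L>K_-$. This proves $(*)$.

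Next, no marked walk of length at most $K_-$, in $G$ or in $G'$, uses an edge outside $G_0$. Suppose that one does.

- If it uses such edges at least twice, the segment between two consecutive uses violates $(*)$. The segment is non-empty because the two edges are disjoint and the walk does not backtrack.
- If it uses such an edge exactly once, cancel its first and last steps for as long as they are mutually inverse. That edge survives, and the rest of the resulting cyclic walk violates $(*)$.

It follows that $T_{K_-}^G(w)\cong T_{K_-}^{G'}(w)$ for every node $w$. To see this, map walks in $G_0$ to themselves. A walk in $G_0$ ending in $\Omega$ has one extension outside $G_0$ in each graph, and these extensions have the same type. The subtrees starting at them are unmarked, and their shapes are determined by that type.

Moreover, $T_{K_-}^G(u_1)$ and $T_{K_-}^G(u_2)$ have the same shape and are marked only at the root. Lemma 1 now gives both claims about embeddings for all $K\le K_-$.

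**The switch changes the graph.** Assume that $G$ satisfies Proposition 2 and Lemma 2(b) with $\epsilon=1/(4\Delta+4)$. Suppose that $f:G'\to G$ is an isomorphism, and let $S$ be the set of nodes that it moves. Since $u_1v_2$ is an edge of $G'$ but not of $G$, the set $S$ meets $\Omega$.

If $y$ has distance greater than $K_+/2$ from $\Omega$, no closed walk at $y$ of length at most $K_+$ meets $\Omega$ in either graph. The preceding argument then gives

$$T^G_{K_+}(y)\cong T^{G'}_{K_+}(y)\cong T^G_{K_+}(f(y)).$$

By Proposition 2, $f(y)=y$. Hence $|S|=O(\rho^{K_+/2})=O(\sqrt{n\log n})$.

For $w\notin S\cup\Omega$, the map $f$ permutes the neighbors of $w$, so $w$ cannot have exactly one neighbor in $S$. Let $\Gamma$ be the set of nodes outside $S$ with at least two $G$-neighbors in $S$, and let $J=G[S\cup\Gamma]$. An edge from $S$ that leaves $J$ must end in $\Omega$, and there are at most four such edges.

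Writing $e(\cdot)$ for edge counts in $G$, we obtain

$$2e(S)+e(S,\Gamma)\ge3|S|-4,\qquad |\Gamma|\le e(S,\Gamma)/2 .$$

Therefore

$$e(J)-|V(J)|\ \ge\ e(S)+e(S,\Gamma)/2-|S|\ \ge\ |S|/2-2 .$$

Since $|V(J)|\le(\Delta+1)|S|\le n^{2/3}$, Lemma 2(b) bounds the left side by $|S|/4$. Thus $|S|\le8$, and $J$ has at most $8(\Delta+1)$ nodes.

Because $F$ is a forest with the central edges in different components, every node has at most one $G$-neighbor in $\Omega$. So $J$ has minimum degree at least 2. But a component of $J$ that meets $\Omega$ has bounded size, and therefore lies inside the forest $F$. This is a contradiction, so $G'\not\cong G$. ∎
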